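# Gardner's condition is the exact phase boundary in $L_1$-diluted perceptron learning of a sufficiently sparse teacher

Claude

*Autonomous unpublished manuscript*

## Abstract

A spherical perceptron in dimension $N$ learns $\alpha N$ Gaussian patterns under an $L_1$ dilution field $h$. The patterns are labelled without noise by a teacher with i.i.d. couplings having finite moments. Lage-Castellanos, Quintero Angulo and Pagnani used the replica method to find where the replica symmetric solution is locally stable. We prove that their condition is the true phase boundary whenever the teacher's fraction of nonzero couplings is below an absolute constant. For all $\alpha>0$ and $h\ge0$, the free entropy then converges to its replica symmetric value if and only if Gardner's condition holds. The same is true for any such teacher, sparse or not, when $\alpha$ is small or large. Both phases occur at every $\alpha$. The proof passes through an explicit criterion in one variable, which is necessary and sufficient for every $L_p$ dilution with $0<p\le1$.

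## Introduction

When a classification rule involves few of the available features, a learner gains by favouring sparse couplings. For the perceptron this has a peculiar cost. The labels fix only the direction of the coupling vector, so the vector must be normalized, and on the sphere even the $L_1$ penalty gives a non-convex problem.

The teacher $J^0\in\mathbb R^N$ has i.i.d. entries with second moment one and all moments finite. Its density is $n_{\rm eff}=\mathbb P(J^0_i\ne0)$. The patterns $x^\mu$, $\mu\le M=\lfloor\alpha N\rfloor$, are independent standard Gaussian vectors with labels $y^\mu=\operatorname{sign}(J^0\cdot x^\mu)$. For $0<p\le1$ and $h\ge 0$, the students that make no error have free entropy

$$f_N=\frac1N\log\int_{|J|^2=N}e^{-h\sum_i|J_i|^p}\prod_{\mu\le M}\mathbf 1\{y^\mu x^\mu\cdot J\ge0\}\,dJ. \tag{1}$$

The replica symmetric (RS) prediction for (1) was derived in [2]. In [1] it was subjected to the stability analysis of de Almeida–Thouless and Gardner–Derrida [3], which produced a phase diagram in the $(\alpha,h)$ plane. The same instability appears at $h=\infty$ in one-bit compressed sensing [4].

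A local test need not locate a phase transition, since a discontinuous transition may come first. This happens in mixed $p$-spin models [5]. Even for the Sherrington–Kirkpatrick model, where necessity is due to Toninelli [6], sufficiency was proved only recently, by Lopatto [7].

For perceptrons, RS formulas are known for convex models [8, 9] and for Bayes-optimal learning [10]. Non-convex estimators at zero temperature are studied under a replicon condition in [11]. Variational formulas over paths were recently obtained for the uniform spherical and Ising priors [12, 13], and upper bounds for arbitrary priors in [9]. These results do not decide where the RS formula for (1) holds.

We settle this question for $p=1$ and all sufficiently sparse teachers, on the whole $(\alpha,h)$ plane, including the critical line (Theorem 3).

Several ideas are borrowed. The upper bound is a Guerra interpolation [14], of the type established for bounded Lipschitz losses in [9], and it is made strict by Toninelli's perturbation. The lower bound conditions on a message passing iteration, following Bolthausen and Ding–Sun [15], and controls a planted model at fixed overlap, following El Alaoui and Krzakala [16]. As in [7], the question then becomes an inequality along a one-dimensional diffusion. Here two diffusions compete, one for the couplings and one for the patterns, and sparsity is used to compare them.

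Section I defines the RS formula, and Section II gives the exact criterion for its validity. Section III treats weak and strong dilution. Section IV proves the main theorem, and Section V lists what remains open. The longer calculations are in the appendices.

## I. The replica symmetric formula

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Let $z$ be standard normal, $t$ the absolute value of a standard normal, and $J^0$ a teacher entry, all independent. For $r^2\le q<1$, $\hat q\ge0$, $\hat r\in\mathbb R$ and $a>0$, put

$$V=1-q,\quad s=\sqrt{1-r^2},\quad \omega=rt+\sqrt{q-r^2}\,z,\quad b=\hat rJ^0+\sqrt{\hat q}\,z .$$

A pattern is described by $\ell(\omega)=\log\Phi(\omega/\sqrt V)$ and $g=\ell'$. A coupling is described by the probability measure

$$\pi_b(dJ)=\exp\big(-h|J|^p-aJ^2/2+bJ-\Lambda_a(b)\big)\,dJ,$$

whose mean and variance are $m=m(b)$ and $v=v(b)$. The functional of [1, 2] is

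$$\mathcal F=\mathbb E\Lambda_a(b)+\frac a2-\hat rr-\frac{\hat qV}2+\alpha\,\mathbb E\ell(\omega), \tag{2}$$

and the RS prediction is

$$f(r)=\inf_{\hat q,\hat r,a}\ \sup_q\mathcal F,\qquad f_{\rm RS}=\sup_{|r|<1}f(r). \tag{3}$$

A *saddle point at $r$* is a choice of $(q,\hat q,\hat r,a)$ attaining $f(r)$. Define

$$A=-\alpha\mathbb Eg',\qquad \hat r_*=\alpha\,\partial_r\mathbb E\ell=\alpha\mathbb E[tg]+rA .$$

**Lemma 1.** *The maximum of $f$ is attained, and every maximizer satisfies $r\ge0$. At a maximizer, saddle points exist, and they satisfy $q>r^2$ and*

$$\hat q=\alpha\mathbb Eg^2,\qquad q=\mathbb Em^2,\qquad V=\mathbb Ev,\qquad r=\mathbb E[J^0m]. \tag{4}$$

*One of them has $\hat r\ge\hat r_*$, and one has $\hat r\le\hat r_*$.*

The proof is in Appendix A. If the saddle point is unique, then $\hat r=\hat r_*$, which is the remaining equation of [2]. We do not assume uniqueness. From now on, saddle points are taken at maximizers.

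## II. Local and global stability

Up to sign, the two eigenvalues computed in [1] are

$$\gamma_1=\alpha\mathbb E\,g'(\omega)^2,\qquad\gamma_2=\mathbb E\,v(b)^2 .$$

We say that **Gardner's condition** holds if, at some maximizer $r$, every saddle point satisfies $\gamma_1\gamma_2\le1$.

Each eigenvalue comes from the initial slope of a curve. For the couplings, draw $J$ from $\pi_b$. Let $\operatorname{mmse}(u)$ be the least mean square error in estimating $J$ from $b$ and $\sqrt uJ+z'$, where $z'$ is an independent standard normal. Then $\operatorname{mmse}(0)=V$ and $\operatorname{mmse}'(0)=-\gamma_2$.

For the patterns, let $(\omega_x)_{0\le x\le V}$ be a Brownian motion started at $\omega$ and conditioned to end positive. Its drift $g_x=\partial_\omega\log\Phi(\omega_x/\sqrt{V-x})$ is a martingale. Put

$$u(x)=\alpha\mathbb E(g_x-g_0)^2,$$

so that $u'(0)=\gamma_1$. For $0\le x<V$ define

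$$\Psi(x)=\frac12\int_0^x\big[V-y-\operatorname{mmse}(u(y))\big]u'(y)\,dy=\frac{\gamma_1}4(\gamma_1\gamma_2-1)x^2+o(x^2). \tag{5}$$

Below, "w.h.p." means with probability tending to one.

**Theorem 1.** *Let $0<p\le1$, $\alpha>0$ and $h\ge0$.*

*(i) Suppose that some saddle point has $\Psi\le0$ on $[0,V)$. Then so does every saddle point at the same $r$, and $f_N\to f_{\rm RS}$ in probability. The overlap $J\cdot J^0/N$ of a student drawn from (1) concentrates on the set of maximizers of $f$.*

*(ii) Otherwise there is $\delta>0$ such that $f_N\le f_{\rm RS}-\delta$ w.h.p.*

By (5), Gardner's condition is therefore always necessary for the RS formula.

Let $e=J^0/|J^0|$. Let $Z(r,\delta)$ be the Lebesgue integral of the integrand of (1) over the set where $\big||J|^2/N-1\big|\le\delta$ and $|J\cdot e/\sqrt N-r|\le\delta$. Appendices B and C prove the following bounds.

**Proposition 1.** *For $|r|<1$ and $f'>f(r)$ there is $\delta>0$ with $Z(r,\delta)\le e^{Nf'}$ w.h.p. If $\Psi$ takes a positive value for a saddle point at $r$, the same holds for some $f'<f(r)$.*

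**Proposition 2.** *If $\Psi\le0$ for a saddle point at $r$, then $Z(r,\delta)\ge e^{N(f(r)-\delta)}$ w.h.p. for every $\delta>0$.*

*Proof of Theorem 1.* The constraints are scale invariant, and $N^{-1}\sum|J_i|^p$ changes by at most $\delta^p$ when $J$ moves by $\delta\sqrt N$. So the thin shell and the sphere give the same exponential rate as $\delta\to0$.

Small caps around $r=\pm1$ have arbitrarily negative rate. Cover the remaining overlaps by finitely many intervals from Proposition 1. This gives (ii), and the upper bound in (i). Proposition 2 gives the lower bound, and comparing it with Proposition 1 gives the other claims in (i). ∎

## III. Extreme cases: weak and strong dilution

In Sections III and IV we take $p=1$. Unless stated otherwise, $c$, $C$ and the constants in $\asymp$ are positive and absolute. Put

$$L=s/\sqrt V\ge1,\qquad\tau=x/(V-x).$$

The next two lemmas are proved in Appendix D.

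**Lemma 2 (patterns).** *At a saddle point,*

$$A\asymp\gamma_1V\asymp\frac{\alpha s}V,\qquad\hat q\asymp AL^2,\qquad\hat r_*-rA\asymp As^2,\qquad A-\gamma_1V\asymp\frac AL. \tag{6}$$

*Moreover, for an absolute constant $c_1>0$,*

$$u(x)\le\gamma_1V\tau\,\big(1-c_1\min(\tau,1)/L\big). \tag{7}$$

For the couplings we use units in which $a=1$. Put

$$\bar h=\frac h{\sqrt a},\qquad\sigma^2=\frac{\hat q}a,\qquad\xi=\frac{|b|}{\sqrt a}-\bar h,\qquad k=av(b).$$

Let $\mathcal M(\bar u)$ be $a$ times the least mean square error given $b$, at precision $a\bar u$.

**Lemma 3 (couplings).** *For all $b$ and all $\bar u>0$:*

*(a) $k\asymp(1+\xi_-)^{-2}$, $\ 0\le1-k\le Ce^{-\xi}$, $\ \sqrt a\,|m|\le\xi_++C\sqrt k$, and $|b-am|\le h$.*

*(b) $\mathcal M(\bar u)=k/(1+\bar u\tilde k)$, where $k\le\tilde k\le1$ and $\tilde k-k\le Ck(1-k)\min(\bar uk,1)$.*

We record some consequences. Gaussian integration by parts gives $\sqrt{\hat q}\,V=\mathbb E[z(m-rJ^0)]\le s$, while $\hat qV^2\asymp\alpha s^3$ by (6). Using also (4) and Lemma 3(a),

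$$\alpha s\le C,\qquad\hat r_*\asymp A,\qquad|\hat r-ar|\le h\,\mathbb E|J^0|,\qquad\mathbb E(m-J^0)^2\le2s^2. \tag{8}$$

Integrating $\partial_J(J\pi_b)$ gives $1=h\mathbb E|J|+a-\hat rr-\hat qV$. Averaging the identity $-g'=g^2+\omega g/V$ gives $A=\hat qV+r\hat r_*$. Hence

$$A-a=h\,\mathbb E|J|-1+r(\hat r_*-\hat r). \tag{9}$$

Lemma 3(b) implies $\operatorname{mmse}(u)\ge aV/(a+u)$. Since $V-x=V/(1+\tau)$, inequality (7) shows that

$$a\ge\gamma_1V\quad\Longrightarrow\quad\Psi\le0. \tag{10}$$

In the opposite case, (6) and (8) give

$$a<\gamma_1V\ \text{ and }\ \hat r\ge\hat r_*\quad\Longrightarrow\quad c\,rA/L\le r(A-a)\le h\,\mathbb E|J^0|. \tag{11}$$

**Theorem 2.** *Let $p=1$.*

*(i) $f_N\to f_{\rm RS}$ in probability if $h\le1$. The same holds if $\alpha\ge C$ and $h\le c\alpha^2/\mathbb E|J^0|$.*

*(ii) For every teacher law and every $\alpha>0$, both Gardner's condition and the RS formula fail for all sufficiently large $h$.*

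### A. Weak dilution

Take a saddle point with $\hat r\ge\hat r_*$. If $h\le1$, then (9) and $\mathbb E|J|\le1$ give $a\ge A\ge\gamma_1V$, so (10) applies.

If $\alpha$ is large, then (8) gives $r\ge1/2$, and $A/L\asymp\alpha/\sqrt V\ge\alpha/s\ge c\alpha^2$. For $h$ as in (i), the conclusion of (11) is false, so (10) applies again. Theorem 1 proves (i). ∎

### B. Strong dilution

Here constants may depend on $\alpha$ and on the teacher. Fix any maximizer $r$, and let $h\to\infty$. By Lemma 3(a), $v\ge c\min(m^2,1/a)$. Therefore

$$\mathbb P(|m|\ge c)\ge c\quad\Longrightarrow\quad\max(V,aV)\ge c'. \tag{12}$$

*The overlap stays away from $1$.* Take a saddle point with $\hat r\le\hat r_*$. By (9), $a\le A+1$, so $\max(V,aV)\le Cs$. For small $s$ this contradicts (12) and the last bound in (8). Thus $s\ge c$.

At every saddle point at $r$ we now have $A\asymp\sqrt{\hat q}\asymp1/V$. Hence $\mathbb E[zm]\ge c$. Since $\mathbb Em^2\le1$, it follows that $\mathbb E|m|\ge c$ and that the premise of (12) holds.

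*The overlap stays away from $0$.* Take a saddle point with $\hat r\ge\hat r_*\ge c\sqrt{\hat q}$. Averaging over the sign of $b$ gives

$$r=\mathbb E\Big[|J^0||m|\tanh\frac{\hat r|J^0||b|}{\hat q}\Big]\ge\mathbb E|m|\cdot\mathbb E\big[|J^0|\tanh(c|zJ^0|)\big]\ge c .$$

We used Chebyshev's association inequality twice: $|m|$ increases with $|b|$, and $|b|$ increases stochastically with $|J^0|$.

*Instability.* Return to the saddle point with $\hat r\le\hat r_*$. By (6) and (8), $\hat r_*-\hat r\ge(cA-1-h)_+$. So (9) gives

$$A-a\ge ch-1+c\,(cA-1-h)_+ .$$

Thus $A\to\infty$ and $a\le(1-c)A$. It follows that $V\to0$, $L\to\infty$ and $\sigma\to\infty$. By (12), $\mathbb Ek=aV\ge c$, and by Lemma 3(a), $\mathbb E[k(1-k)]\le C/\sigma$. Hence $\gamma_2\sim V/a$, while $\gamma_1\sim A/V$ by (6). So $\gamma_1\gamma_2>1$ for large $h$, which proves (ii). ∎

## IV. The exact phase diagram

**Theorem 3.** *There are absolute constants $\alpha_*,C_*>0$ with the following property. Let $p=1$ and $h\ge0$, and suppose that*

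$$\alpha\le\alpha_*\qquad\text{or}\qquad\alpha\ge C_*\,\mathbb E|J^0|. \tag{13}$$

*If Gardner's condition holds, then $f_N\to f_{\rm RS}$ in probability. If it fails, then $f_N\le f_{\rm RS}-\delta$ w.h.p. for some $\delta>0$.*

*In particular, this holds for all $\alpha>0$ and all $h\ge0$ when $n_{\rm eff}\le(\alpha_*/C_*)^2$.*

The last sentence follows from $\mathbb E|J^0|\le\sqrt{n_{\rm eff}}$, and the unstable case follows from Theorem 1. It remains to show that, under Gardner's condition, a suitable saddle point satisfies

$$\operatorname{mmse}(u(x))\ge V-x\qquad(0<x<V). \tag{14}$$

### A. Reduction to an average over the fields

Fix $x$ and a saddle point with $\gamma_1\gamma_2\le1$. Put

$$\bar u=u(x)/a,\qquad\eta=\tau/\bar u,\qquad\eta_0=a/(\gamma_1V).$$

Then (14) reads $(1+\bar u\eta)\,\mathbb E\mathcal M(\bar u)\ge\mathbb Ek$. For $\eta\ge1$ this follows from $\tilde k\le1$, so assume $\eta<1$.

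Stability says that $\mathbb Ek^2\le\eta_0\mathbb Ek$, and (7) says that $\eta_0\le\eta\,(1-c_1\min(\bar u\eta,1)/L)$. Together with (6), these give

$$\mathbb E[k(\eta-k)]\ge c_1\frac{\eta^2}L\min(\bar u,1)\,\mathbb Ek,\qquad\sigma^2\eta\ge\sigma^2\eta_0\asymp L^2. \tag{15}$$

Define $H$ by the algebraic identity

$$\frac{1+\bar u\eta}{\bar u}\big[(1+\bar u\eta)\mathcal M-k\big]-k(\eta-k)=\frac{\bar uk(\eta-\tilde k)^2}{1+\bar u\tilde k}-k(\tilde k-k)=:\min(\bar u,1)\,H .$$

By (15), inequality (14) follows once we show

$$\mathbb EH\ge-c_1\frac{\eta^2}L\,\mathbb Ek. \tag{16}$$

For fixed $\bar h,\bar u,\eta$, the quantity $H$ is a function of $\xi$. Its positive term comes from the spread of the variances, and its negative term from the non-Gaussianity of $\pi_b$. Uniformly in $\bar u>0$, it has four properties.

* **(H1)** $-Ck^2(1-k)\le H\le1$.
* **(H2)** $H\ge0$ for $\xi\le-C/\sqrt\eta$.
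* **(H3)** If $\eta\le1-\delta$, then $H\ge c\delta^2$ for $\xi\ge R_\delta$, where $R_\delta$ depends only on $\delta$.
* **(H4)** There is an absolute $c_2>0$ such that, for every $R\ge1$, we have $\int_{-R}^RH\,d\xi\ge c_2$ once $1-\eta$ and $1/\bar h$ are small enough in terms of $R$.

The first three follow directly from Lemma 3. For (H2), note that $\tilde k\le Ck\le\eta/2$ in that range. The positive term is then at least $c\eta^2\min(\bar uk,1)$, and the negative term is at most $Ck^2\min(\bar uk,1)$ in size. Property (H4) is proved in Appendix D.

### B. Widely spread fields

**Lemma 4.** *There is an absolute constant $K$ such that (16) holds whenever $\sigma\ge K$ and $\bar h\ge K$.*

*Proof.* By (15), $\eta\ge c\sigma^{-2}$ and $L\le C\sigma$. So $\eta^2/L\ge c\sigma^{-5}$, and by (H2), $H\ge0$ for $\xi\le-C\sigma$.

Condition on $J^0$. We treat the contribution of $b>0$; that of $b<0$ is handled in the same way. The variable $b/\sqrt a-\bar h$ is normal with variance $\sigma^2$ and some mean $-D\sigma$. Call its density $\varphi$. By Lemma 3(a),

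$$\mathbb E[k\mid J^0]\ge c\,\sigma^{-2}(1+|D|)^{-2}.$$

Suppose first that $|D|\ge(\log\sigma)^{2/3}$. By (H1), $H_-\le C\min(1,e^{-\xi})$. Splitting at $|\xi|=|D|\sigma/2$, the negative part contributes at most $C(e^{-D^2/8}+e^{-|D|\sigma/2})$. For large $\sigma$ this is negligible compared with $\sigma^{-7}(1+|D|)^{-2}$, as required.

Suppose next that $|D|<(\log\sigma)^{2/3}$. We show that the contribution is nonnegative, using $\varphi(\xi)\le\varphi(0)e^{|D\xi|/\sigma}$. Choose an absolute $R$ such that $H\ge0$ on $\xi\le-R$ whenever $\eta\ge1/2$, and such that $\int_R^\infty H_-e^{\xi/2}d\xi\le c_2/2$. Choose $\delta\le1/2$ so that (H4) applies for $\eta\ge1-\delta$.

If $\eta\ge1-\delta$, use that $\varphi=(1+o(1))\varphi(0)$ on $[-R,R]$ as $\sigma\to\infty$. The contribution is at least $\varphi(0)(c_2/2-o(1))\ge0$.

If $\eta<1-\delta$, then (H1) and Lemma 3(a) bound the negative part by $C\varphi(0)e^{C|D|}$. By (H3), the interval $[R_\delta,\sigma]$ contributes at least $c\delta^2\sigma\varphi(0)e^{-|D|}$. This is larger, because $e^{|D|}=\sigma^{o(1)}$. ∎

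### C. Proof of Theorem 3

Take a maximizer at which every saddle point is stable. In the first case of (13), choose a saddle point with $\hat r\le\hat r_*$. In the second, choose one with $\hat r\ge\hat r_*$. By (10), we may assume $a<\gamma_1V\le A$. The identity

$$r=\mathbb E\big[J^0\big(m(b)-m(\sqrt{\hat q}z)\big)\big]$$

shows that $\hat r\ge0$ and $r\ge\hat r\inf v$.

*Step 1: for any given $B$, we have $\bar h\ge B$ if $\alpha_*$ is small enough and $C_*$ is large enough.*

Otherwise $k\ge c_B$ everywhere, where $c_B$ denotes positive constants depending only on $B$. In the first case, $c_B\le aV\le AV\le C\alpha$, which is false for small $\alpha_*$.

In the second case, $r\ge c_B\hat r_*/a\ge c_B$. Now use (11), $h\le B\sqrt A$, (6) and (8):

$$c_B\le\frac{hL}A\,\mathbb E|J^0|\le CB\sqrt{\frac s\alpha}\;\mathbb E|J^0|\le\frac{CB}\alpha\,\mathbb E|J^0|\le\frac{CB}{C_*}.$$

This is false for large $C_*$.

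*Step 2: narrow fields.* Take $B\ge K$. By Lemma 4 we may assume $\sigma<K$. Then (15) gives $L\asymp\eta_0\asymp\eta\asymp1$, and hence $a\asymp A\asymp\alpha/s\ge c\alpha^2$.

By (H1), inequality (16) follows if $\mathbb E[k^2(1-k)]\le\epsilon\,\mathbb Ek$ for a small absolute $\epsilon$. Choose $R$ so that $k(1-k)\le\epsilon/2$ for $|\xi|>R$. It suffices to prove

$$\mathbb P(|\xi|\le R)\le\frac\epsilon2\,\mathbb Ek. \tag{17}$$

In the first case of (13), $\hat r\le\hat r_*\le Ca$. In the second, (8) gives $\hat r/a\le1+\bar h\,\mathbb E|J^0|/\sqrt a\le1+C\bar h/C_*$. In both cases, $\hat r/a\le\epsilon'\bar h$ for any prescribed $\epsilon'>0$, once $B$ and $C_*$ are large.

Put $Y=\sqrt a\,(J^0-m)$. By (8), $\mathbb EY^2\le2as^2\le C\,\mathbb Ek$. Also

$$b/\sqrt a=(\hat r/a)(\sqrt a\,m+Y)+\sigma z .$$

On $\{|\xi|\le R\}$ we have $|b|/\sqrt a\ge\bar h-R$ and $\sqrt a\,|m|\le R+C$. For small $\epsilon'$ and large $B$, this forces $\epsilon'\bar h|Y|+K|z|\ge\bar h/2$. Therefore

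$$\mathbb P(|\xi|\le R)\le C\epsilon'^2\,\mathbb Ek+2e^{-\bar h^2/(32K^2)} .$$

Since $\mathbb Ek\ge c\bar h^{-2}$, this proves (17). The constants are chosen in the order $K,\epsilon,R,\epsilon',B$, and then $\alpha_*,C_*$.

Thus (14) holds, so $\Psi\le0$, and Theorem 1 completes the proof. ∎

## V. Conclusions

For $L_1$ dilution and a sufficiently sparse noiseless teacher, no discontinuous transition precedes the instability found in [1]. The RS free entropy is exact throughout the stable region and strictly too large outside it. In the stable region, if the maximizer $r$ is unique, the generalization error of a Gibbs student converges to $\pi^{-1}\arccos r$.

Several questions remain open.

* The constants are not computed, so we do not claim the whole plane for the value $n_{\rm eff}=0.05$ used in [1].
* For $\alpha$ outside (13), and for $p<1$, Theorem 1 gives the exact criterion. We have not shown that it reduces to Gardner's.
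* We have not shown that the stable fields at fixed $\alpha$ form an interval.
* Memorization, noisy labels and algorithms are not treated. The iteration in Appendix C uses the teacher and is only a device of the proof.

## Appendix A: Details of the variational problem

Gaussian integration by parts gives

$$\partial_q\mathbb E\ell=-\tfrac12\mathbb Eg^2,\qquad\partial_q\mathbb Eg^2=\mathbb E[g'^2-2g^2g']>0,$$

and $\mathbb Eg^2\to\infty$ as $q\to1$. So the supremum over $q$ in (3) is uniquely attained. With $\beta=\sqrt{\hat q}$, write $f(r)=\inf_\beta(S+T)$, where

$$S=\inf_{\hat r,a}\big[\mathbb E\Lambda_a+a/2-\hat rr\big],\qquad T=\sup_q\big[\alpha\mathbb E\ell-\beta^2V/2\big].$$

Test the Gibbs variational principle with $J=r'J^0+s'z+\epsilon z'$, where $r'^2+s'^2+\epsilon^2<1$. This gives

$$\mathbb E\Lambda_a+\frac a2-\hat rr\ge\frac a2(1-r'^2-s'^2-\epsilon^2)+\hat r(r'-r)+\beta s'-h+\log\epsilon .$$

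So the left side is coercive in $(\hat r,a)$, and $S\ge\beta s'-O(1)$ for each $s'<s$. For $\beta>0$ the left side is strictly convex and diverges as $a\to0$. Its minimizer is therefore unique and smooth in $(\beta,r)$. At the minimizer, $\mathbb E(m^2+v)=1$ and $\mathbb E[J^0m]=r$, so $\mathbb Ev<s^2$.

Dropping $h$ and taking $\hat r=ar$ gives

$$S\le\beta s+\tfrac12\log(2\pi s/\beta),\qquad f(r)\le\log s+C.$$

Put $s_0^2=\alpha\mathbb E(rt+sz)_-^2$. Then $s_0^2-\alpha V\le\alpha\mathbb E\omega_-^2\le s_0^2$. Also $0\le-\log\Phi(w)-w_-^2/2\le C\log(2+|w|)$. For large $\beta$ it follows that

$$-\beta s_0-O(\log\beta)\le T\le-\beta s_0+\alpha/2 .$$

Hence $f(r)=-\infty$ when $s\le s_0$. The open set $\{s>s_0\}$ is nonempty, since $s_0=O(s^{3/2})$ as $r\to1$. On it, $S+T\to\infty$ as $\beta\to\infty$, locally uniformly in $r$.

Next, $\partial_\beta(S+T)=\beta(\mathbb Ev-V)$. This is negative as long as the optimal $q$ equals $r^2$. So the minimizers have $q>r^2$, satisfy (4), and stay locally in a compact set.

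The function $f$ is upper semicontinuous and tends to $-\infty$ at $\pm1$, so it has a maximizer. Every maximizer is nonnegative, because $S$ is even in $r$ and $T(\beta,-r)<T(\beta,r)$ for $r>0$.

Finally, $\partial_r(S+T)=\hat r_*-\hat r$ at a minimizer. By Danskin's theorem, the right derivative of $f$ is the minimum of this quantity over saddle points, and the left derivative is the maximum. This proves Lemma 1. ∎

## Appendix B: Details of the upper bound

### 1. Interpolation

We need the following bound twice, so we state it in some generality. Fix $r^2\le q_0\le q_1<Q$ and $0<\lambda<1$. Let $(t_\mu,U_\mu)$ be i.i.d. copies of a pair $(t,U)$ with

$$U(y)=\log\mathbf 1\{y+\beta_1\ge0\}+\beta_2y+\beta_3,$$

where $t,\beta_1,\beta_2,\beta_3$ are any random variables with finite moments. Let $e$ be a unit vector. Let $X$ have rows $(t_\mu e+w^\mu)/\sqrt N$, where the $w^\mu$ are independent standard Gaussian vectors in $e^\perp$.

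For a distribution function $\zeta$ on $[r^2,Q]$, let $P_\zeta(x,y)$ solve

$$\partial_xP+\tfrac12(P''+\zeta P'^2)=0,\qquad P(Q,\cdot)=U,$$

and put $\mathcal P(\zeta)=\mathbb EP_\zeta(r^2,rt)$. Take $\zeta_0=\lambda\mathbf 1_{[q_0,q_1)}+\mathbf 1_{[q_1,Q]}$, for which $P_{\zeta_0}$ is given by the Cole–Hopf formula. Let $dY=\zeta_0P'_{\zeta_0}\,dx+dB$ with $Y_{r^2}=rt$. Define

$$\Gamma(x)=\alpha\mathbb E\,P'_{\zeta_0}(x,Y_x)^2,\qquad\Gamma_i=\Gamma(q_i).$$

**Lemma 5.** *For every $\varepsilon>0$ there is $\delta>0$ with the following property. Let $\nu$ be a finite measure on the vectors $d\in\mathbb R^N$ with $\big||d|^2/N-Q\big|\le\delta$ and $|d\cdot e/\sqrt N-r|\le\delta$. Then w.h.p., uniformly in $\nu$,*

$$\frac1N\log\int e^{\sum_\mu U_\mu((Xd)_\mu)}d\nu\le\frac1{\lambda N}\mathbb E_z\log\mathbb E_{z'}\Big(\int e^{(\sqrt{\Gamma_0}z+\sqrt{\Gamma_1-\Gamma_0}z')\cdot d}\,d\nu\Big)^\lambda+\mathcal C+\varepsilon, \tag{18}$$

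*where $z,z'$ are standard Gaussian vectors and*

$$\mathcal C=\alpha\mathcal P(\zeta_0)-\tfrac12\big[\Gamma_1(Q-q_1)+\lambda(\Gamma_1q_1-\Gamma_0q_0)\big].$$

*Proof.* Let $(v_j)$ be Poisson–Dirichlet weights of parameter $\lambda$, and let $F^j=\sqrt{\Gamma_0}z+\sqrt{\Gamma_1-\Gamma_0}z^j$ with independent Gaussian vectors $z^j$. The first term on the right of (18) equals $N^{-1}\mathbb E\log\sum_jv_j\int e^{F^j\cdot d}d\nu$. By Gaussian interpolation, it is continuous in the $\Gamma_i$ and under displacements of $d$ by $O(\delta\sqrt N)$, uniformly in $\nu$.

*Softening.* Replace $\log\mathbf 1\{\cdot\ge0\}$ by $n\psi$. Here $\psi$ is smooth and concave, vanishes on $[0,\infty)$, is negative elsewhere, and is affine near $-\infty$. This increases the left side of (18).

As $n\to\infty$, the concave functions $P_{\zeta_0}(q_1,\cdot)$ decrease to their hard version. They and their derivatives converge with uniform polynomial bounds. So $\Gamma_0$, $\Gamma_1$ and $\mathcal P(\zeta_0)$ converge. We may therefore assume that $U$ is smooth, concave and Lipschitz. Since $\|X\|=O(1)$ w.h.p., we may then also assume $\delta=0$.

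*Interpolation.* For $0\le\theta\le1$, let

$$\varphi(\theta)=\frac1N\mathbb E\log\sum_jv_j\int\exp\Big(\sum_{\mu\le{\rm Poisson}(\theta\alpha N)}U_\mu((Xd)_\mu)+\sqrt{1-\theta}\,F^j\cdot d\Big)d\nu .$$

The logarithm has fluctuations $O(\sqrt N)$. Indeed, the weights contribute $O(1)$, the Gaussian fields obey Gaussian concentration, and adding a pattern changes the logarithm by a variable with bounded second moment. The same facts remove the Poisson count and turn a bound in mean into a bound w.h.p.

Let $R_{12}=d^1\cdot d^2/N$ for two replicas. Let $\iota=1$ if they carry the same label $j$, and $\iota=0$ otherwise. Poisson–Dirichlet invariance gives $\mathbb E\langle\iota\rangle=1-\lambda$. With a fresh pattern indexed by $0$,

$$\varphi'(\theta)=\alpha\mathbb E\log\big\langle e^{U_0((Xd)_0)}\big\rangle-\tfrac12\Gamma_1Q+\tfrac12\mathbb E\langle\Gamma_\iota R_{12}\rangle. \tag{19}$$

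We use the following standard facts [17, §§1.3, 2.3–2.5, 3.2]. Given the above concentration, a Gaussian perturbation that changes $\varphi$ by $o(1)$ enforces the Ghirlanda–Guerra identities for the overlaps in $e^\perp$. Along a subsequence on which the law of $R_{12}$ converges, the limit $\zeta$ is supported on $[r^2,Q]$, and the overlap array is a limit of Ruelle cascades. Consequently the first term of (19) converges to $\alpha\mathcal P(\zeta)$.

*Comparison of $\zeta$ with $\zeta_0$.* The control representation [18] states that

$$\mathcal P(\zeta)=\sup_\chi\mathbb E\Big[U\Big(rt+B_Q-B_{r^2}+\int\zeta\chi\,dx\Big)-\frac12\int\zeta\chi^2dx\Big],$$

where $\chi$ ranges over bounded adapted processes. For $\zeta_0$, the optimizer is the martingale $\chi^0_x=P'_{\zeta_0}(x,Y_x)$. Bound the concave function $U$ by its tangent at $Y_Q$, and use $\chi\chi^0-\chi^2/2\le(\chi^0)^2/2$. This gives

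$$\alpha\mathcal P(\zeta)-\alpha\mathcal P(\zeta_0)\le\frac12\int(\zeta-\zeta_0)\Gamma\,dx=\frac12\mathbb E\int_{R_{12}}^{q_\iota}\Gamma\,dx\le\frac12\mathbb E\big[\Gamma_\iota(q_\iota-R_{12})\big].$$

The expectations refer to a limiting joint law of $(R_{12},\iota)$. The last step uses that $\Gamma$ is nondecreasing. Substituting in (19) gives $\limsup\varphi'\le\mathcal C$. Since $\varphi'$ is bounded, integration over $\theta$ proves (18). ∎

### 2. Proof of Proposition 1

The matrix with rows $y^\mu x^\mu/\sqrt N$ has the form required in Lemma 5, with $e=J^0/|J^0|$. Take $Q=1$, $U=\log\mathbf 1\{\cdot\ge0\}$ and $d\nu=e^{-h\sum|J_i|^p}dJ$.

On the support of $\nu$, we may insert the factor $\exp[a_1(N-|J|^2)/2+\hat r(J\cdot J^0-Nr)]$ at a cost $e^{O(\delta N)}$. Extend the integral on the right of (18) to $\mathbb R^N$, where it factorizes. The resulting bound is

$$\mathcal F_1=\frac1\lambda\mathbb E\log\mathbb E_{z'}e^{\lambda\Lambda_{a_1}(\hat rJ^0+\sqrt{\Gamma_0}z+\sqrt{\Gamma_1-\Gamma_0}z')}+\frac{a_1}2-\hat rr+\mathcal C .$$

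For $q_0=q_1=q$, this is $\mathcal F$ with $\hat q=\alpha\mathbb Eg^2$. By Appendix A, the infimum of these values is $f(r)$. This proves the first claim.

For the second, start from a saddle point with $\Psi(x)>0$. Take $q_0=q$, $q_1=q+x$ and $a_1=a+u$, where $u=u(x)$. All terms are differentiable near $\lambda=1$, where $\Gamma_0=\hat q$ and $\Gamma_1=\hat q+u$.

At $\lambda=1$, regarding the $\Gamma_i$ as free, $\mathcal F_1$ equals $\mathcal F$ with $(\hat q,a)$ replaced by $(\Gamma_0,a_1-\Gamma_1+\Gamma_0)$. So it equals $f(r)$ and is stationary in the $\Gamma_i$. Only the explicit dependence on $\lambda$ contributes to the derivative.

The derivative of $\lambda^{-1}\log\mathbb Ee^{\lambda F}$ at $\lambda=1$ is the relative entropy of the law tilted by $e^F$. Girsanov's formula therefore gives

$$\frac{d\mathcal F_1}{d\lambda}\Big|_{\lambda=1}=\frac12\int_0^u(1-\operatorname{mmse})+\frac12\int_0^x(\hat q+u(y))\,dy-\frac12\big[(\hat q+u)(q+x)-\hat qq\big]=\Psi(x).$$

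The last equality is checked by differentiating in $x$. Hence $\mathcal F_1<f(r)$ for $\lambda$ slightly below $1$. ∎

## Appendix C: Details of the lower bound

Fix a saddle point with $\Psi\le0$. In this appendix, constants may depend on it.

The function $|J|^p$ is the sum of a bounded function and a Lipschitz function. Comparison with $N(b/a,1/a)$ shows that the density and the centred moments of $\pi_b$ are bounded uniformly in $b$. In particular $m$ is Lipschitz, and so is $g$.

### 1. A centred model

Let $b_i$ and $\omega_\mu$ be independent copies of $b$ and $\omega$, and put $g_\mu=g(\omega_\mu)$. Draw $J$ from $\bigotimes_i\pi_{b_i}$. Let $\pi$ be the law of $d=J-m(b)$, conditioned on the typical event $\big||d|^2/N-V\big|\le N^{-1/4}$. Put $\bar d=\sqrt{NV}\,d/|d|$ and

$$U_\mu(y)=\log\mathbf 1\{\omega_\mu+Vg_\mu+y\ge0\}-\ell(\omega_\mu)-g_\mu y-Vg_\mu^2/2 .$$

Condition an $N(\omega_\mu,V)$ variable to be positive and subtract its mean. The result has density $e^{U_\mu}$ relative to $N(0,V)$. So, if $W$ has i.i.d. $N(0,1/N)$ entries, then

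$$\mathcal L(W)=\int e^{\sum_\mu U_\mu((W\bar d)_\mu)}\,d\pi$$

has mean one. Define the planted law $\mathbb P^*$, given $(b,\omega)$, by drawing $d^*$ from $\pi$ and tilting the law of $W$ by the integrand at $d^*$.

**Lemma 6.** *For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that $\mathbb P^*(\mathcal L\le e^{\varepsilon N})\ge c_\varepsilon$, w.h.p. over $(b,\omega)$.*

*Proof.* Fix $0\le x<V$, and consider the part of $\mathcal L$ with $\bar d\cdot\bar d^*/N$ close to $x$. Conditionally on $(b,d^*)$, apply Lemma 5 with

$$Q=V,\quad e=d^*/|d^*|,\quad t_\mu=(W\bar d^*)_\mu/\sqrt V,\quad q_0=q_1=x,$$

and with $x/\sqrt V$ in place of $r$.

Then $Y_x$ is distributed as the value at time $x$ of a Brownian bridge ending at $\sqrt V\,t$ at time $V$. This is the law of $\omega_x-\omega-xg_0$, a process with drift $g_x-g_0$ and log-likelihood ratio $P_{\zeta_0}(x,Y_x)$. Hence

$$\Gamma_0=\Gamma_1=u(x)=:u,\qquad\mathcal C=\frac12\int_0^xu(y)\,dy-\frac u2(V-x).$$

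In the first term of (18), insert the factor $\exp[u(d\cdot d^*-Nx)+u(NV-|d|^2)/2]$ and drop the restrictions on $d$. By the law of large numbers and the I-MMSE formula [19], this term is at most

$$\frac12\int_0^u(V-\operatorname{mmse})-ux+\frac{uV}2,$$

up to an arbitrarily small error. Adding $\mathcal C$ gives exactly $\Psi(x)\le0$.

Overlaps above $V-\delta'$ have $\pi$-measure at most $(C\delta')^{N/2}$, and the integrand is at most $e^{CN}$ w.h.p. So they are negligible for small $\delta'$. By compactness, there is $\delta>0$ such that the part $\mathcal L_+$ of $\mathcal L$ with overlap at least $-\delta$ is at most $e^{\varepsilon N/2}$ w.h.p.

Given $W$, the vector $d^*$ and a posterior sample are independent and equally distributed. Their overlap has nonnegative mean and is at most $1$. So $\mathbb E^*[\mathcal L_+/\mathcal L]\ge\delta/2$. Thus $\mathcal L\le4\mathcal L_+/\delta$ with probability at least $\delta/4$. ∎

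We now return to the Gaussian law. Let $\mathcal T$ be any set of pairs $(W,d)$ whose $\mathbb P^*$-probability tends to one. By the law of large numbers, we may include in $\mathcal T$ the condition

$$\sum_\mu U_\mu((W\bar d)_\mu)\le-N(\alpha\mathbb E\ell+\hat qV/2-\varepsilon).$$

Let $\mathcal L_{\mathcal T}$ be the part of $\mathcal L$ coming from $\mathcal T$. Then

$$\mathbb P^*(\mathcal T,\ \mathcal L_{\mathcal T}<e^{-\varepsilon N})=\mathbb E[\mathcal L_{\mathcal T};\ \mathcal L_{\mathcal T}<e^{-\varepsilon N}]\le e^{-\varepsilon N}.$$

By Lemma 6, the set $\{\mathcal L_{\mathcal T}\ge e^{-\varepsilon N}\}$ has Gaussian measure at least $c_\varepsilon e^{-\varepsilon N}/2$. By Gaussian isoperimetry, a Gaussian matrix is w.h.p. within Frobenius distance $2\sqrt\varepsilon$ of a matrix $W'$ in this set. Such a matrix satisfies

$$\pi\{d:(W',d)\in\mathcal T\}\ge\exp N(\alpha\mathbb E\ell+\hat qV/2-2\varepsilon). \tag{20}$$

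### 2. Finding the centred model inside the perceptron

Write the matrix with rows $y^\mu x^\mu/\sqrt N$ as $X=te^{\sf T}/\sqrt N+W(I-ee^{\sf T})$, where $W$ is Gaussian and independent of $(t,J^0)$. Start from $b^0=\hat rJ^0+\sqrt{\hat q}\,z$ and $g^{-1}=0$, and iterate

$$n^j=m(b^j)-rJ^0,\qquad\omega^j=rt+Wn^j-Vg^{j-1},$$
$$g^j=g(\omega^j),\qquad b^{j+1}=\hat rJ^0+W^{\sf T}g^j+An^j .$$

State evolution [20] says the following. The empirical laws of finitely many iterates converge, with their second moments. In the limit, $\omega^j-rt$ and $b^{j+1}-\hat rJ^0$ are centred Gaussian sequences, independent of $t$ and $J^0$ respectively. Their covariances are the limits of $n^i\cdot n^j/N$ and $g^i\cdot g^j/N$. By (4), each $\omega^j$ has the law of $\omega$, and each $b^j$ has the law of $b$.

The limit of $n^j\cdot n^{j-1}/N$ evolves under a fixed map of $[0,q-r^2]$. By Hermite expansion, this map is increasing and strictly convex. It fixes the right endpoint, where its slope is $\gamma_1\gamma_2\le1$. So its iterates converge to that endpoint, as in [15]. Fix $j$ such that $|g^j-g^{j-1}|\le\varepsilon\sqrt N$ w.h.p.

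Condition on the iteration up to $b^{j+1}$. Let $\Pi_n$ and $\Pi_g$ project onto the spans of $n^0,\dots,n^j$ and $g^0,\dots,g^j$. Then

$$W=D+(I-\Pi_g)\tilde W(I-\Pi_n),$$

where $D$ is known and has bounded rank and norm, and $\tilde W$ is an independent Gaussian matrix.

Reorder the independent samples of the centred model so that $|b-b^j|+|\omega-\omega^j|=o(\sqrt N)$. Lemma 6 is unaffected by reordering. Let $\mathcal T$ impose the following conditions on $(W',d)$, with $J=m(b)+d$:

* $\omega+Vg(\omega)+W'\bar d\ge0$ in every coordinate;
* $|Dd|+|\Pi_nd|+|\Pi_gW'\bar d|\le N^{1/4}$;
* $|J|^2/N$, $J\cdot J^0/N$ and $J\cdot b/N$ are within $o(1)$ of $1$, $r$ and $\hat rr+\hat qV$.

These conditions hold with $\mathbb P^*$-probability tending to one. Indeed, the coordinates of $W'\bar d^*$, and those of $d^*$ before conditioning on its norm, are independent and centred with bounded moments.

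Apply (20) to $\tilde W$, and let $\mathcal S$ be the resulting set of vectors $J$. For $J\in\mathcal S$, up to errors of norm $O(\sqrt{\varepsilon N})$,

$$XJ\approx rt+Wn^j+Wd\approx\omega+Vg(\omega)+W'\bar d\ge0. \tag{21}$$

By the definition of $\pi_b$ and by (20),

$$\frac1N\log\int_{\mathcal S}e^{-h\sum|J_i|^p}dJ\ge\mathbb E\Lambda_a+\frac a2-\hat rr-\hat qV+\alpha\mathbb E\ell+\frac{\hat qV}2-3\varepsilon=f(r)-3\varepsilon. \tag{22}$$

### 3. Restoring the hard constraints

We first show that, w.h.p., $|X^{\sf T}y|\ge c|y|$ for all $y\ge0$. Let $y\geq 0$ be a unit vector. The bound is immediate if $t\cdot y\ge c\sqrt N$. Otherwise, splitting the coordinates at $t_\mu=\sqrt c$ gives $\|y\|_1\le Cc^{1/4}\sqrt N$. For small $c$, such unit vectors form a set of Gaussian width at most $\sqrt N/2$. Gordon's escape theorem then gives $|(I-ee^{\sf T})W^{\sf T}y|\ge1/3$ on this set.

By convex duality, the distance from $J$ to $\{J':XJ'\ge\xi\}$ is at most $|(\xi-XJ)_+|/c$, for every $\xi\in\mathbb R^M$. This has two consequences.

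* There is $J^+$ with $XJ^+\ge1$ and $|J^+|\le C\sqrt N$.
* By (21), each $J\in\mathcal S$ is within $\epsilon\sqrt N$ of some $J'$ with $XJ'\ge0$, where $\epsilon=C\sqrt\varepsilon$.

By Šidák's inequality, the symmetric set $\mathcal K=\{z:\|Xz\|_\infty\le\epsilon^{-1/4},\ |z|\le2\sqrt N\}$ has Gaussian measure at least $e^{-o_\epsilon(1)N}$. Translating it by $\epsilon^{-1/2}(J'-J)$ costs at most a factor $e^{-\epsilon N/2}$. For $z$ in the translate, the point $J+\epsilon^{1/4}J^++\epsilon^{1/2}z$ satisfies every constraint and lies within $C\epsilon^{1/4}\sqrt N$ of $J$.

Translations preserve Lebesgue measure. So Fubini's theorem and (22) give $Z(r,\delta)\ge e^{N(f(r)-\delta)}$ when $\varepsilon$ is small enough. This proves Proposition 2. ∎

## Appendix D: Details of the one-dimensional estimates

Let $G=\phi/\Phi$, $\mathsf m=G+w$ and $\kappa=-G'=G\mathsf m$. An $N(w,1)$ variable conditioned to be positive has mean $\mathsf m$ and variance $\mathsf v=1-\kappa$. For the conditioned Brownian motion of Section II, put

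$$\rho=\sqrt{1-x/V}=(1+\tau)^{-1/2},\qquad w_\rho=\omega_x/\sqrt{V-x}.$$

### 1. A monotonicity property

**Lemma 7.** *Let the starting point $w_1$ have density $\nu$, and put $\chi=\nu/\Phi$. Suppose that $\bar\chi\le\chi\le2\bar\chi$ on $[0,\infty)$ for some nonincreasing $\bar\chi$. Then, with $c$ absolute,*

$$\mathbb E\kappa(w_\rho)^2\le\mathbb E\kappa(w_1)^2-c\,(1-\rho)\,\mathbb P(0\le w_1\le1).$$

*Proof.* By Itô's formula,

$$d\kappa=-\frac{\kappa(1-\kappa)}{V-x}\,dx+\frac{\kappa'}{\sqrt{V-x}}\,dB .$$

The density of $w_\rho$ is $\rho\,\Phi\,T_\rho\chi$, where $T_\rho\chi(w)=\mathbb E\chi(\rho w+\sqrt{1-\rho^2}z)$. Put $y=\mathsf m^2/\mathsf v$. Since $\kappa'=G(\mathsf v-\mathsf m^2)$,

$$\frac d{d\rho}\mathbb E\kappa(w_\rho)^2=2\int\Phi\,I\,T_\rho\chi\,dw,\qquad I=2\kappa^2\mathsf v-\kappa'^2=\kappa^2(1-\kappa)\Big(4-y-\frac1y\Big). \tag{23}$$

*The function $y$ increases from $y(-\infty)=1$.* Rescale the truncated normal to mean one. Its variance is then $1/y$, and its log-density is quadratic with leading coefficient $-\mathsf m^2/2$, which decreases in $w$. Two such densities cross exactly twice, and the one with larger $w$ is larger between the crossings. So it has the smaller variance. In particular $\kappa$ decreases.

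*The positive part of $I$.* We use these values, rounded to three decimals.

| $w$ | $\Phi$ | $G$ | $\kappa$ | $y$ |
|---|---|---|---|---|
| 0.5 | 0.691 | 0.509 | 0.514 | 2.095 |
| 1 | 0.841 | 0.288 | 0.370 | 2.633 |
| 1.5 | 0.933 | 0.139 | 0.227 | 3.476 |

Since $y(1.5)<2+\sqrt3$, we have $I>0$ on $(-\infty,1.5]$. Since $\kappa(0)=2/\pi<2/3$, the function $I$ decreases on $[0,1.5]$. Also $I(0.5)>0.18$ and $I(1)>0.084$. By concavity of $\Phi$ on $[0,1]$,

$$\int_0^1\Phi I\ge0.18\cdot0.297+0.084\cdot0.382>0.08 .$$

*The negative part of $I$.* For $w\ge1.5$ we have $\kappa<0.23$ and $\mathsf m^2\le w^2+2\kappa$. So $0\le\mathsf m^2-2\mathsf v\le w^2-1.08$ and $3\mathsf v^2>1.33^2$. Hence

$$-I=G^2\big[(\mathsf m^2-2\mathsf v)^2-3\mathsf v^2\big]\le G^2(w^2-2.41)(w^2+0.25).$$

In this range $\Phi G^2\le e^{-w^2}/5.84$. Substitute $\theta=w^2-2.41$ and apply Jensen's inequality:

$$\int\Phi I_-\le\frac{e^{-2.41}}{5.84}\cdot\frac{1.11}2\int_0^\infty\theta e^{-\theta}\sqrt{\theta+2.41}\,d\theta\le\frac{e^{-2.41}}{5.84}\cdot0.555\cdot2.1<0.018 .$$

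*Comparison of the weights.* On $[0,\infty)$, the function $T_\rho(\chi\mathbf 1_{w<0})$ is nonincreasing. The function $T_\rho(\chi\mathbf 1_{w\ge0})$ lies between $1/2$ and $2$ times the nonincreasing function $T_\rho[\bar\chi(|\cdot|)]$. Hence $T_\rho\chi(w')\le4T_\rho\chi(w)$ for $0\le w\le w'$.

Since $4\cdot0.018=0.9\cdot0.08$, the derivative (23) is at least

$$0.2\int_0^1\Phi I\,T_\rho\chi\ge c\int_0^1\phi\,T_\rho\chi=c\int\phi\,\chi\,T_\rho\mathbf 1_{[0,1]}\ge c'\int_0^1\nu .$$

The last step uses $T_\rho\mathbf 1_{[0,1]}\ge1/3$ on $[0,1]$. Integrate over $\rho$. ∎

### 2. Proof of Lemma 2

Here $w=\omega/\sqrt V=Lrt/s+\sqrt{L^2-1}\,z$, with $g=G(w)/\sqrt V$ and $g'=-\kappa(w)/V$. So (6) follows from

$$\mathbb E\kappa\asymp\mathbb E\kappa^2\asymp s,\qquad\mathbb EG^2\asymp sL^2,\qquad\mathbb E[tG]\asymp s^2L,\qquad\mathbb E[\kappa(1-\kappa)]\asymp s/L .$$

For the first three, the upper bounds follow from $\kappa\le Ce^{-w/L}$ and $G\le CLe^{-w/L}$. For the lower bounds, use the event $\{s/2\le t\le s,\ z\le-2\}$. It has probability at least $cs$. On it $w\le2-L$, so $\kappa\ge c$ and $G\ge cL$.

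The density of $w$ has the form $2\varphi(w)\Phi(\beta w)$, where $\beta\ge0$ and $\varphi$ is the $N(0,q/V)$ density. Since $\kappa(1-\kappa)$ is integrable,

$$\mathbb E[\kappa(1-\kappa)]\le C\min(1,\sqrt{V/q})\le Cs/L.$$

Conversely, $\mathbb P(0\le w\le1)\ge cs/L$. For $L\le\sqrt2$, use the event $\{t\le s/4,\ 0\le z\le1/2\}$. For $L>\sqrt2$ and $t\le s$, the conditional density of $w$ on $[0,1]$ is at least $c/L$. This completes (6).

On $[0,\infty)$, the ratio $\Phi(\beta w)/\Phi(w)$ stays in $[1/2,1]$ if $\beta\le1$, and in $[1,2]$ otherwise. So Lemma 7 applies and gives

$$\mathbb E\kappa(w_\rho)^2\le\mathbb E\kappa(w)^2\,\big(1-c(1-\rho)/L\big).$$

By Itô's isometry, $du/d\tau=(\alpha/V)\,\mathbb E\kappa(w_\rho)^2$. Integration gives (7). ∎

### 3. Proof of Lemma 3

By scaling and symmetry, take $a=1$ and $b\ge0$.

(a) The density of $\pi_b$ is proportional to $\exp(\xi J-J^2/2-2\bar hJ_-)$. If $\xi\le0$, its mode is $0$ and its maximum is of order $1+|\xi|$. If $\xi\ge0$, it is $N(\xi,1)$ with part of the mass on $J<0$ removed. The first three claims now follow from three standard facts:

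* a log-concave density has variance of order $(\text{maximum})^{-2}$;
* its mean lies within $C$ standard deviations of its mode;
* $k\le1$, by the Brascamp–Lieb inequality.

The fourth claim follows from $m=b-\bar h\int\operatorname{sign}J\,d\pi_b$.

(b) Let $k_u\le1/(1+u)$ be the posterior variance at precision $u$, and let $\mu_3$ be the posterior third central moment. The filtering equation is $dk_u=-k_u^2\,du+\mu_3\,dB$. Hence

$$\mathcal M'=-\mathbb Ek_u^2,\qquad(1/\mathcal M)'=1+\operatorname{Var}(k_u)/\mathcal M^2,\qquad\frac d{du}\operatorname{Var}(k_u)\le\mathbb E\mu_3^2 .$$

So $(1+u)\mathcal M$ is nondecreasing, and $k\le\tilde k\le1$. Moreover, $\tilde k/k-1$ is the average of $\operatorname{Var}(k_u)/\mathcal M^2$ over $[0,\bar u]$.

Comparing with the prior mean and with the raw observation as estimators gives $\mathbb Ek_u^j\le C\min(k,1/u)^j$ for $j\le3$. The entropy of $\pi_b$ is at least $\frac12\log(ck)$, and the observation carries information at most $\frac12\log(1+uk)$. So $\mathcal M\ge ck/(1+uk)$. By log-concavity, $\mu_3^2\le Ck_u^3$. Together these give

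$$\operatorname{Var}(k_u)/\mathcal M^2\le C\min(uk,1).$$

This proves (b) for $k\le1/2$. For $k>1/2$ and $\bar u\ge1$, use $\tilde k\le1$.

It remains to treat $k>1/2$ and $\bar u<1$. By Caffarelli's contraction theorem, the posterior law of $\sqrt{1+u}\,J$ is that of $T(z)$ with $0\le T'\le1$. The Gaussian Poincaré inequality gives

$$\operatorname{Var}(T(z)-z)\le\mathbb E(1-T')^2\le1-\mathbb ET'^2\le1-(1+u)k_u .$$

Comparing third moments with those of $z$ gives $\mathbb E\mu_3^2\le C\,(1-(1+u)\mathcal M)\le C(1-k)$. So $\operatorname{Var}(k_u)\le Cu(1-k)$, which completes (b). ∎

### 4. Proof of (H4)

Since $|\partial_\eta H|\le2$, it suffices to treat $\eta=1$. For fixed $\xi$, put $\mathcal N(u)=\mathbb E(1-(1+u)k_u)^2$. Then $((1+u)^2\mathcal M)'=1-\mathcal N$, and so

$$\min(\bar u,1)\,H=\frac1{\bar u}\int_0^{\bar u}\big(\mathcal N(0)-\mathcal N(u)\big)\,du .$$

It is therefore enough to show that, for large $\bar h$ and with $c$ independent of $R$,

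$$\int_{-R}^R\big(\mathcal N(0)-\mathcal N(u)\big)\,d\xi\ge c\min(u,1)\qquad\text{for all }u>0. \tag{24}$$

As $\bar h\to\infty$, the measure $\pi_b$ tends to $N(\xi,1)$ conditioned to be positive. Observing this variable at precision $u$ is equivalent to observing the conditioned Brownian motion up to $\tau=u$. Thus

$$\mathcal N(u)\to\mathbb E[\kappa(w_\rho)^2\mid w_1=\xi],\qquad\rho=(1+u)^{-1/2}.$$

The derivatives in $u$ also converge, uniformly for $(\xi,u)$ in compact sets, because they are expectations of bounded polynomials in the posterior moments. Apply Lemma 7 with $\nu$ uniform on $[-R,R]$. This proves (24) for $u\le u_0$, for any fixed $u_0$ and large $\bar h$.

For $u>u_0$, use

$$\mathcal N(u)\le1-(1+u)\mathcal M(u)\le1-(1+u_0)\mathcal M(u_0).$$

The right side tends to $\mathbb E[\kappa(w_\rho)\mid w_1=\xi]$ at $\rho=(1+u_0)^{-1/2}$. Its integral over $[-R,R]$ is small for large $u_0$, since $w_\rho\to+\infty$ as $\rho\to0$. Meanwhile $\int_{-R}^R\mathcal N(0)\,d\xi\to\int_{-R}^R\kappa^2\ge c$. This proves (24). ∎
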